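\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\psep}{P_{\mathrm{SEP}}^{n}}
\newcommand{\tsp}{\mathrm{TSP}}
\newcommand{\sep}{\mathrm{SEP}}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}

\title{A Computer-Free Proof of the $4/3$ Integrality Gap Bound for LP Solutions of the TSP with at Most $n+6$ Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Computer-Free Proof for $n+6$ Edges}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The subtour relaxation of the symmetric metric Traveling Salesman Problem is conjectured to have integrality gap $4/3$.
Villa, Vercesi, Barta, and Mastrolilli proved this bound for instances on $n$ nodes that have an optimal LP solution with at most $n+6$ non-zero components.
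Their proof solves linear programs for $765$ extreme points taken from a computer enumeration.
We prove the same theorem by hand.
A count of tight constraints shows that the support graph becomes almost $4$-regular when suitable edges are doubled.
After a few edge deletions, a $3$-edge-coloring gives three closed walks whose total cost is at most four times the LP value.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Consider non-negative costs $c$ on the edges of the complete graph $K_n=(V,E_n)$, and assume that they are \emph{metric}, that is, they obey the triangle inequalities.
The \emph{Traveling Salesman Problem} asks for a cheapest Hamiltonian tour, whose cost we denote by $\tsp(c)$.
Its standard relaxation, the \emph{Subtour Elimination Problem}, has value $\sep(c):=\min\{cx \mid x\in\psep\}$, where
$$
\psep:=\{x\in\R_{\ge0}^{E_n} \mid x(\delta(v))=2\ \ \forall v\in V,\quad x(\delta(S))\ge2\ \ \forall\,\emptyset\ne S\subsetneq V\}.
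$$
Here $\delta(S)$ is the set of edges leaving $S$, and $x(F):=\sum_{e\in F}x_e$.
The integrality gap of a vertex $x$ of $\psep$ is
$$
\gap(x):=\sup\left\{\frac{\tsp(c)}{\sep(c)} \ \Big|\ c\text{ metric},\ cx=\sep(c)>0\right\}.
$$

The $4/3$-conjecture (see \cite{Goe}) states that $\gap(x)\le4/3$ for every vertex.
The general bound of $3/2$ is due to Wolsey \cite{Wol}, and Karlin, Klein, and Oveis Gharan \cite{KKO} lowered it by a small constant.
The conjecture is known for several classes of half-integer points: the triangle points of Boyd and Carr \cite{BC}, the cycle-cut points of Jin, Klein, and Williamson \cite{JKW}, and, by a recent preprint of Bhattacharjee \cite{Bha}, the square points.
For small $n$, it was verified by listing all vertices \cite{BB,BE}.

Villa, Vercesi, Barta, and Mastrolilli \cite{VVBM6} proved the conjecture for all vertices with at most $n+6$ non-zero components, whether half-integer or not.
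The constant is best possible for this class, which contains the classical examples with gap tending to $4/3$ \cite{BB}.
They reduce the class to $765$ vertices, extracted from the computer-generated lists for $n\le12$, and bound each one by solving one or more linear programs.
The same authors later reached $n+8$, again with computational verification \cite{VVBM8}.

\paragraph{Contribution and outlook.}
We prove the theorem of \cite{VVBM6} with no list of vertices and no computation.
The proof rests on three observations.
\begin{enumerate}
\item By LP duality, a multigraph on the support of $x$ costs at most $2\,\sep(c)$ if it has at most four edges in every tight cut.
\item If such a multigraph becomes small and $3$-edge-connected when its doubled edges are contracted, it yields a tour of at most $2/3$ of its cost.
\item For a vertex with $n+k$ non-zero components, some support edges can be doubled so that the degrees differ from $4$ by at most $k-3$ \emph{in total}.
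\end{enumerate}
For $k\le6$, the last fact leaves at most two nodes of odd degree.
Parity then tells us which edges to delete in order to apply the first two.

Several of the tools are borrowed.
Klein and Taziki \cite{KT} charge the cost of a tour to tight cuts instead of single edges.
Doubling or deleting the edges of a perfect matching in a cubic graph is the method of Boyd and Carr \cite{BC} and of M\"omke and Svensson \cite{MS}; it is also used in \cite{Bha}.
Gluing solutions along $3$-edge cuts appears in \cite{CNP,CR,BL,HN}, in some cases together with edge deletions.
Counting tight constraints through a cross-free family goes back to \cite{CFN,BP}.
What we add is the degree bound in item~3 and the way it is combined with these tools.

\paragraph{Outline.}
Section~\ref{sec:background} collects facts on tight cuts.
Sections~\ref{sec:admissible}, \ref{sec:walks}, and~\ref{sec:defect} establish the three observations.
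Section~\ref{sec:construction} constructs the multigraph and derives the theorem, and Section~\ref{sec:conclusion} discusses the limits of the argument.
The routine proofs for Section~\ref{sec:background} are in the appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background material}\label{sec:background}

\subsection{Preliminaries on graphs}

As in \cite{VVBM6}, graphs have \emph{nodes} and polytopes have \emph{vertices}.
Parallel edges are allowed, and two of them form a cycle.
For a node set $S$ of a graph $H$, we write $\bar S$ for its complement, $H[S]$ for the induced subgraph, and $H/S$ for the graph with $S$ shrunk to one node.
The number of edges leaving $S$ is $d_H(S)$, or $d(S)$.
This function is submodular, and $d(S)$ is odd exactly when $S$ contains an odd number of nodes of odd degree.

A \emph{$3$-cut} is a cut with three edges.
A cut is \emph{non-trivial} if both sides have at least two nodes.
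Two sets $A,B$, or their cuts, \emph{cross} if the four \emph{corners} $A\cap B$, $A\setminus B$, $\bar A\cap\bar B$, $B\setminus A$ are non-empty.
Corners are \emph{adjacent} if they are consecutive in this cyclic order, and \emph{opposite} otherwise.

\subsection{Preliminaries on the subtour polytope}

We use the following classical result, known as the parsimonious property.

\begin{theorem}[\cite{GB,MMP}]\label{thm:pars}
For metric $c$, the value $\sep(c)$ does not change if the equations $x(\delta(v))=2$ are dropped from the definition of $\psep$.
\end{theorem}

From now on, $x$ is a fractional vertex of $\psep$.
Its \emph{support graph} $G$ consists of the edges with $x_e>0$ and has $n+k$ edges.
We call $x_e$ the \emph{weight} of $e$, and we write $x(A,B)$ for the total weight between disjoint sets $A$ and $B$.
Cuts are taken in $G$ unless stated otherwise.
A set $S$, or its cut, is \emph{tight} if $x(\delta(S))=2$.

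\begin{lemma}\label{lem:tight}
\begin{enumerate}
\item[(a)] If $S$ is tight and $\emptyset\ne A\subsetneq S$, then $x(A,S\setminus A)\ge1$.
\item[(b)] If $A,B$ are tight and disjoint, and $A\cup B\ne V$, then $x(A,B)\le1$.
\item[(c)] The corners of two crossing tight sets are tight. The weight between adjacent corners is $1$, and between opposite corners it is $0$.
\end{enumerate}
\end{lemma}

A \emph{$1$-edge} is an edge of weight $1$.
The components of the graph formed by $V$ and the $1$-edges are called \emph{blocks}.
As $x$ is not a tour, each block is a single node or a path (a \emph{$1$-path}), and is not all of $V$.
The degree and cut constraints then show that a block is tight and spans no fractional edge.
A single-node block has at least three edges.
For an end $u$ of a $1$-path, the set $F_u$ of fractional edges at $u$ has weight $1$, so $|F_u|\ge2$.

Let $Q$ be obtained from $G$ by contracting every block, and let $q$ be its number of nodes.
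The edges of $Q$ are the $q+k$ fractional edges.
We have $q\ge3$: with only two blocks, the fractional edges would form a $4$-cycle on the ends of two $1$-paths, and $x$ would be a convex combination of two tours.
We identify node sets of $Q$ with unions of blocks.

\begin{definition}[Major set]
A tight union of blocks $S$, or its cut, is \emph{major} if both $S$ and $\bar S$ contain at least two blocks.
\end{definition}

If $S$ is major, then $Q[S]$ is $2$-edge-connected by Lemma~\ref{lem:tight}(a).
Let $\sigma(S)$ be its number of edges minus its number of nodes.
Then $\sigma(S)\ge0$, with equality exactly when $Q[S]$ is a cycle, and
\begin{equation}\label{eq:sigma}
\sigma(S)+\sigma(\bar S)+|\delta(S)|=k .
\end{equation}

The next lemma describes the tight cuts that are not cuts of $Q$.

\begin{lemma}\label{lem:through}
A tight cut $\delta(S)$ that contains a $1$-edge consists either of two $1$-edges, or of one edge of a $1$-path $B$ and a set $F$ of fractional edges.
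In the second case, let $u\in S$ and $v\notin S$ be the ends of $B$.
Then $F=F_u$, or $F=F_v$, or $S\setminus B$ and $S\cup B$ are tight unions of blocks with
$$
\delta(S\setminus B)=F\sqcup F_u,\qquad \delta(S\cup B)=F\sqcup F_v .
$$
\end{lemma}

Fix a maximal family $\cL$ of pairwise non-crossing tight cuts of $Q$.
It consists of the $q$ cuts around single blocks and some number $\tau$ of major cuts.
Part (a) below is standard (see \cite{CFN}), and part (b) follows from the same uncrossing step.

\begin{lemma}\label{lem:uncross}
\begin{enumerate}
\item[(a)] The incidence vectors of the cuts in $\cL$ span those of all tight cuts of $Q$.
\item[(b)] If an edge between two nodes of degree $3$ in $Q$ lies in a major cut, then it lies in a major cut of $\cL$.
\end{enumerate}
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Replacing the costs by a condition on cuts}\label{sec:admissible}

We consider multigraphs $H$ obtained from $G$ by doubling every $1$-edge and by doubling or deleting some fractional edges.
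The remaining edges of $G$ are thus \emph{single} or \emph{double} in $H$.
A double edge counts twice in degrees, in cuts, and in the cost $c(H)$.
A \emph{chain} is a component, possibly one node, of the graph formed by $V$ and the double edges.
Contracting all chains gives the graph $R(H)$.

\begin{definition}[Admissible multigraph]
$H$ is \emph{admissible} if
\begin{enumerate}
\item[(A1)] every node has degree $3$ or $4$;
\item[(A2)] $R(H)$ has at least two nodes and is $3$-edge-connected;
\item[(A3)] $d_H(S)\le4$ for every major set $S$.
\end{enumerate}
\end{definition}

In an admissible $H$, a chain with more than one node is a path.
Its single edges are attached to its ends, one or two at each end, and they all leave the chain.
In particular, the nodes of $R(H)$ have degree $3$ or $4$.

\begin{lemma}\label{lem:cost}
If $c$ is metric, $cx=\sep(c)$, and $H$ is admissible, then $c(H)\le2\,cx$.
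\end{lemma}

\begin{proof}
We first show that $d_H(S)\le4$ for every tight $S$.
A $1$-path $B$ with ends $u,v$ has $d_H(B)=d_H(u)+d_H(v)-4\le4$.
Also $d_H(B)\ge3$, because otherwise both ends have degree $3$ and $B$ is a chain violating (A2).
Together with (A1) and (A3), this settles all tight unions of blocks.
For any other tight $S$, Lemma~\ref{lem:through} shows that $d_H(S)$ equals $4$, $d_H(u)$, or $d_H(v)$, or else
$$
2\,d_H(S)=4+d_H(S\setminus B)+d_H(S\cup B)-d_H(B)\le9 .
$$

By Theorem~\ref{thm:pars} and complementary slackness, there are numbers $y_S\ge0$, indexed by tight sets, with $c_e=\sum_{S:\,e\in\delta(S)}y_S$ for every edge $e$ of $G$.
Hence $c(H)=\sum_S y_S\,d_H(S)\le4\sum_S y_S=2\,cx$.
\qed
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Three walks on a small graph}\label{sec:walks}

In this section, $R$ is a loopless $3$-edge-connected graph with all degrees in $\{3,4\}$.

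\begin{definition}[Good graph]
$R$ is \emph{good} if, however the edges at each node of degree $4$ are split into two pairs, there are edge sets $W_1,W_2,W_3$ such that
\begin{itemize}
\item each $W_i$ is connected and spanning, and has even degrees;
\item no edge belongs to all three sets;
\item for each pair, at least two of the sets contain exactly one of its edges.
\end{itemize}
\end{definition}

At a node of degree $3$, each $W_i$ omits exactly one edge, and the three omitted edges are distinct.
So each edge at such a node lies in exactly two of the sets.

\begin{lemma}\label{lem:lift}
If $c$ is metric, $H$ is admissible, and $R(H)$ is good, then $\tsp(c)\le\frac23\,c(H)$.
\end{lemma}

\begin{proof}
At a chain of degree $4$, pair the edges according to the end they meet; if the chain is one node, pair them arbitrarily.
View each $W_i$ as a set of edges of $G$.
The two ends of a chain have degrees of equal parity in $W_i$.
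Add the path of the chain to $W_i$ once if these degrees are odd, and twice if they are even.
This gives three connected spanning Eulerian multigraphs on $V$.

Each path is added twice for at most one $i$.
For a chain of degree $4$, this is the condition on pairs.
A chain of degree $3$ has an end with just one single edge, and that edge lies in two of the sets.
In total, then, a single edge is used at most twice and a double edge at most four times.
The cheapest of the three multigraphs costs at most $\frac23c(H)$, and we shortcut its Euler tour.
\qed
\end{proof}

Two operations preserve goodness.

\emph{Deletion.}
Let $e$ join two nodes of degree $4$.
If $R-e$ is $3$-edge-connected and good, then $R$ is good, with the same sets.
Indeed, at an end of $e$, the edge paired with $e$ lies in exactly two of the sets, and these two contain exactly one edge of the other pair.

\emph{Gluing.}
If $\delta(S)$ is a $3$-cut and both $R/S$ and $R/\bar S$ are good, then $R$ is good.
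Number the sets of the two graphs so that those with equal index omit the same edge of $\delta(S)$, and take unions.
Each union is connected, because the Euler tours of its two parts pass through the contracted nodes only once.

\begin{lemma}\label{lem:good}
$R$ is good in each of the following cases.
\begin{enumerate}
\item[(a)] $R$ has at most five nodes.
\item[(b)] $R$ has six nodes, and those of degree $4$ induce a graph with a perfect matching. Such a matching exists whenever at most two nodes have degree $3$.
\item[(c)] $R$ has seven nodes, exactly two of degree $3$, and a non-trivial cut with at most four edges whose sides induce $2$-edge-connected graphs.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove goodness in (a) and (b) by induction on the number of edges.
If there is a non-trivial $3$-cut, both contractions have at most five nodes, and we glue.
Otherwise, any edge between nodes of degree $4$ can be deleted; in (b), we delete an edge of the matching.

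Suppose that there is no such edge, and let $n_j$ count the nodes of degree $j$.
In (b), we have $n_4=0$.
In (a), $n_3$ is even and $4n_4\le3n_3$, so $n_4\le1$ and $n_3\le4$.
If there is a node of degree $4$, replace it by two nodes, one for each pair, joined by a new edge.
We obtain a cubic graph $K$ on at most six nodes.
It has no bridge, since a bridge would give a cut of $R$ with at most two edges.
Hence $K$ is $3$-edge-colorable: by Petersen's theorem it has a $2$-factor, and either all cycles of this $2$-factor are even, or they are two triangles and $K$ is the prism.

Let $W_i$ consist of the edges of $R$ that do not have color $i$.
All requirements are immediate except connectivity.
A cut of $R$ missed by $W_i$ is a cut of $K$ with at least three edges, all of color $i$.
Both of its sides therefore have three nodes.
But then another color class matches three nodes among themselves, which is impossible.

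For the second sentence of (b), suppose first that two nodes have degree $3$.
The other four span at least $(16-6)/2=5$ edges.
If no two of these edges were disjoint, they would share a node or lie within three nodes.
The former gives a degree above $4$, and the latter a cut with at most $12-10=2$ edges.
If $R$ is $4$-regular, then $R-e$ is $3$-edge-connected for any edge $e$, by parity, and we add $e$ to the matching found in $R-e$.

In (c), each side of a $3$-cut contains exactly one node of degree $3$.
So if there is a non-trivial $3$-cut, both contractions fall under (a) or (b), and we glue.
Otherwise, the given cut $\delta(S)$ has four edges, and any edge between nodes of degree $4$ can be deleted.
Assume $|S|\le3$.
If $|S|=3$, let $e\in\delta(S)$ join two nodes of degree $4$; it exists because a node of degree $3$ meets at most one edge of the cut.
If $|S|=2$, both nodes of $S$ have degree $4$, and $R/S$ has a matching as in (b); let $e$ be its edge at the contracted node.
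In either case $\delta(S)$ becomes a $3$-cut in $R-e$, and both contractions fall under (a) or (b).
\qed
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Vertices with few edges are almost $4$-regular}\label{sec:defect}

Call an edge of $Q$ \emph{free} if it joins two nodes of degree $3$ and lies in no major cut.
Let $N$ be a maximal matching of free edges, and let $U$ be the set of nodes of degree $3$ in $Q$ that $N$ does not cover.
All nodes of degree $3$ in $Q$ are single-node blocks.

Let $H_0$ be obtained from $G$ by doubling the $1$-edges and the edges of $N$.
Its nodes of degree $3$ are those of $U$, and all others have degree at least $4$.
The \emph{defect} of a multigraph $H$ on $V$ is
$$
\df(H):=\sum_{v\in V}|d_H(v)-4| .
$$
It is even, since the sum of the degrees is even.

\begin{lemma}\label{lem:defect}
We have $\df(H_0)\le k-3$, and $H_0$ has $k+|U|-\frac12\df(H_0)$ chains.
If $\df(H_0)>0$, then there is a major cut.
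\end{lemma}

\begin{proof}
Let $p$ be the number of $1$-paths, and let $h\ge p$ be the number of nodes of degree at least $4$ in $Q$.
Summing $d_Q-2$ over the nodes of $Q$ gives
\begin{equation}\label{eq:degrees}
2k=2h+2|N|+\df(H_0).
\end{equation}
There are $h+|N|+|U|$ chains, so their number is as claimed.

Next, we show that
\begin{equation}\label{eq:rank}
k\le p+\tau .
\end{equation}
Otherwise, some non-zero vector $z$ on the $q+k$ edges of $Q$ sums to zero on each of the $q+\tau$ cuts of $\cL$, and on $F_u$ for one end $u$ of each $1$-path.
By Lemma~\ref{lem:uncross}(a), it sums to zero on all tight cuts of $Q$, and hence also on $F_v$ for the other ends $v$.
Extend $z$ by zeros.
By Lemma~\ref{lem:through}, it sums to zero on every tight cut of $G$.
Then $x\pm\varepsilon z\in\psep$ for small $\varepsilon$, although $x$ is a vertex.

Finally, we show that
\begin{equation}\label{eq:tree}
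h+2|N|=q-|U|\ge\tau+3 .
\end{equation}
Represent $\cL$ by a tree whose leaves are the nodes of $Q$ and whose edges correspond to the cuts.
Each of its $\tau+1$ internal nodes partitions $Q$ into at least three tight sets, and these partitions have $q+2\tau$ parts altogether.
Exactly $|U|$ of the parts are single nodes of $U$.
It suffices to find three other parts in each partition, for then $q+2\tau-|U|\ge3(\tau+1)$.

This is clear unless some $y\in U$ is a part.
Any two edges at $y$ weigh more than $1$ together.
By Lemma~\ref{lem:tight}(b), the three edges at $y$ therefore lead to three different parts.
If one of these parts were a node $y'\in U$, then $yy'$ would lie in no major cut of $\cL$.
It would be free by Lemma~\ref{lem:uncross}(b), contrary to the maximality of $N$.
This proves \eqref{eq:tree}.

Now $2h+2|N|\ge p+\tau+3\ge k+3$, so \eqref{eq:degrees} gives $\df(H_0)\le k-3$.
If $\df(H_0)>0$, then $p\le h<k$ by \eqref{eq:degrees}, and $\tau\ge1$ by \eqref{eq:rank}.
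\qed
\end{proof}

We record some further properties of $H_0$.
The multiplicity of each edge of $G$ in $H_0$ exceeds its weight.
Hence $H_0$ is $3$-edge-connected, and $H_0[S]$ is $2$-edge-connected for major $S$, by Lemma~\ref{lem:tight}(a).
A major cut contains only single edges.
So a major set is a union of chains, and it contains at least two chains, because the ends of an edge of $N$ span only one edge of $Q$.

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Constructing an admissible multigraph}\label{sec:construction}

Assume now that $k\le6$.
Lemma~\ref{lem:defect} gives $k\ge3$ and
$$
|U|\le\df(H_0)\le2 .
$$
The number of chains is thus between $k-1$ and $k+1$; in particular, $q\ge k-1$.
By \eqref{eq:sigma}, a major cut has at most six edges.
We turn $H_0$ into an admissible $H$ such that $R(H)$ is good.

\subsection{All major cuts have at most four edges}\label{sec:small}

Here (A3) already holds, and only the degrees need attention.
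Start with $H=H_0$.
While some node $s$ has degree at least $5$, delete a single edge at $s$ that lies in no $3$-cut.
This keeps $H$ $3$-edge-connected and does not increase the defect.

Such an edge exists.
The node $s$ has at least three single edges.
If there is any $3$-cut, then $s$ has degree $5$, there is exactly one other node $t$ of odd degree, and every $3$-cut separates $s$ from $t$.
By submodularity, the intersection $A$ of all their sides containing $s$ defines a $3$-cut, so $A\ne\{s\}$.
An edge at $s$ that lies in some $3$-cut leaves $A$.
If three edges at $s$ did so, we would have $d(A\setminus\{s\})=2$.

The final $H$ is admissible, and $R(H)$ has at most seven nodes, at most two of them of degree $3$.
With at most six nodes, it is good by Lemma~\ref{lem:good}(a) or (b).
With seven nodes, Lemma~\ref{lem:defect} gives $|U|=\df(H_0)=2$.
Then nothing was deleted and a major cut exists, so Lemma~\ref{lem:good}(c) applies.

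\subsection{Some major cut has five or six edges}\label{sec:large}

Let $\delta(S)$ be a major cut with the largest number of edges.
We call its edges \emph{outer} and all other edges \emph{inner}.
The roles of $S$ and $\bar S$ are symmetric.
We will construct an admissible $H$ with exactly three outer edges, all single, without breaking any chain of $H_0$.

This is enough.
In $H_0$, equation \eqref{eq:sigma} gives
\begin{equation}\label{eq:chains}
\sum_{\text{chains }K\subseteq S}\big(d(K)-2\big)=|\delta(S)|+2\sigma(S)\le7 .
\end{equation}
At most two terms equal $1$ and the others are at least $2$, so each side has at most four chains.
Thus $R(H)$ will be good by Lemma~\ref{lem:good}(a) and gluing.

\begin{lemma}\label{lem:large}
\begin{enumerate}
\item[(a)] If a major cut $\delta(T)$ crosses $\delta(S)$, then $|\delta(S)|=5$ and $|\delta(T)|=4$.
\item[(b)] If $A\subsetneq S$ is major, then $|\delta(S)|=5$ and exactly two edges join $A$ to $S\setminus A$.
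\item[(c)] If $s\in S$ has degree $d\ge5$ in $H_0$ and its block has degree $2$ in $Q[S]$, then $s$ has at least $d-3$ outer edges.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:tight}(c), the two cuts are disjoint and $|\delta(T)|\ge4$.
Each corner is a block or a major set.
If $j\le4$ corners are blocks, counting the edges of $Q$ gives $k\ge|\delta(S)|+|\delta(T)|-j$.
So $|\delta(S)|+|\delta(T)|\ge10$ would force $k=6$ and $q=j=4$, contrary to $q\ge k-1$.

(b) The graph $Q[S]/A$ is $2$-edge-connected.
Hence $\sigma(S)\ge\sigma(A)+1$, with equality only if that graph is a cycle.
By \eqref{eq:sigma}, equality holds and $|\delta(S)|=5$.

(c) This is clear if $s$ is a block by itself.
Otherwise, $F_s$ has $d-2\ge3$ edges and weight $1$.
The two edges of $Q[S]$ at the block weigh at least $1$ by Lemma~\ref{lem:tight}(a), so at most one of them is in $F_s$.
\qed
\end{proof}

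\subsubsection{From six edges to five.}
We first obtain a multigraph $H_1$ with the following property.
\begin{quote}
$(*)$ $H_1$ is $3$-edge-connected and has five outer edges, all single.
Each side induces a $2$-edge-connected graph and has exactly one node of degree other than $4$. That node has degree $3$ or $5$.
\end{quote}
If $|\delta(S)|=5$, then $H_1:=H_0$ works, by parity.

Let $|\delta(S)|=6$.
Then $Q[S]$ and $Q[\bar S]$ are cycles, and $\delta(S)$ is the only major cut by Lemma~\ref{lem:large}.
Each side contributes an even number to the defect, so we may assume that all nodes of $\bar S$ have degree $4$.
We delete one outer edge $e$, chosen as follows.
\begin{itemize}
\item If all nodes of $S$ have degree $4$, take any outer edge.
\item If some node has degree at least $5$, take an outer edge at that node, using Lemma~\ref{lem:large}(c).
\item Otherwise, $S$ contains two nodes of $U$.
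Let $y$ be one of them and let $z$ be a neighbor of $y$ in $S$.
By the maximality of $N$ we have $z\notin U$, so $z$ has degree $4$.
Take an outer edge at $z$, and also double $yz$.
\end{itemize}
In the last case, $z$ does have an outer edge.
This is clear if $z$ is a block by itself.
Otherwise, note that the cycle $Q[S]$ has $r\ge3$ edges of total weight $r-1$.
Any two of them weigh more than $1$, so they do not both belong to $F_z$.

The edge $e$ lies in no $3$-cut of $H_0$.
Such a cut could not cross $\delta(S)$, as both sides are $2$-edge-connected.
It would be $\delta(A)$ for a proper subset $A$ of one side, with $e$ as its only outer edge.
But $A$ contains a node of odd degree, and each such node has an outer edge other than $e$: a node of degree $5$ has at least two, and a node of $U$ has one and is not an end of $e$.

The resulting $H_1$ therefore satisfies $(*)$.
By Lemma~\ref{lem:large}(c), a node of degree $5$ in this $H_1$ still has at least two outer edges.

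\subsubsection{From five edges to three.}
We now work in $H_1$, where all major cuts have at most five edges.
The next lemma applies to each of the two sides.

\begin{lemma}\label{lem:pairs}
There are disjoint pairs $P,P'$ of outer edges such that, after deleting any $e\in P$ and any $f\in P'$, and possibly one single edge inside $S$, the following hold.
\begin{enumerate}
\item[(i)] All nodes of $S$ have degree $3$ or $4$.
\item[(ii)] Every non-empty union of chains $A\subseteq S$ has $d(A)\ge3$, and the chains of $S$ induce a $2$-edge-connected graph after contraction.
\item[(iii)] Every major set $A\subsetneq S$ has $d(A)\le4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s$ be the node of odd degree in $S$.
For $A\subseteq S$, let $C(A)$ be the set of outer edges meeting $A$, and let $i(A)$ count the edges between $A$ and $S\setminus A$.
Then $d(A)=i(A)+|C(A)|$ is odd exactly when $s\in A$.
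Also, $i(A)\ge2$ for $\emptyset\ne A\subsetneq S$.
The set $S$ itself will keep three outer edges.

\emph{Case 1: $d(s)=5$ and $|C(s)|\ge2$.}
Let $P$ consist of two outer edges at $s$, and $P'$ of any two other outer edges.
A proper subset of $S$ that contains $s$ keeps at least two inner edges and one edge of $P$ in its cut.
A non-empty subset that avoids $s$ has $d\ge4$ by parity and loses at most $f$.
The node $s$ loses $e$, and so does every major subset with five edges, since it contains $s$.

\emph{Case 2: $d(s)=3$.}
Let $\cA$ be the family of sets $A\subseteq S\setminus\{s\}$ with $i(A)=2$.
For $A\in\cA$, parity and $3$-edge-connectivity give $|C(A)|\in\{2,4\}$.
If $A,A'\in\cA$ intersect, then $A\cap A'\in\cA$ by the submodularity of $i$, because $A\cup A'\ne S$.
So the sets $C(A)$ have pairwise even intersections.
As there are only five outer edges, we can choose $P,P'$ so that
$$
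C(A)\in\{P,\ P',\ P\cup P'\}\qquad\text{for all }A\in\cA .
$$
After the deletion, each $A\in\cA$ keeps an outer edge.
So does $S\setminus A$, namely the one outside $P\cup P'$.
Every other non-empty proper subset of $S$ has $i\ge3$.
This proves (i) and (ii).
If $A\subsetneq S$ is major with five edges, then $s\in A$ and $i(A)=2$ by Lemma~\ref{lem:large}(b).
Hence $C(S\setminus A)$ is one of $P,P'$, and $A$ loses an edge of the other pair.

\emph{Case 3: $d(s)=5$ and $|C(s)|\le1$.}
This happens only if $H_1=H_0$.
By Lemma~\ref{lem:large}(c), the block $B$ of $s$ has degree at least $3$ in $Q[S]$, so $\sigma(S)=1$.
By \eqref{eq:chains}, $S$ consists of three chains $B,X,Y$, of degrees $5,4,4$, with four edges among them.
There is an edge between $X$ and $Y$.
Otherwise, Lemma~\ref{lem:tight}(a) applied to $X$ and to $Y$ would put weight at least $2$ on four of the five edges leaving $B$.
By $2$-edge-connectivity, the three chains thus form a triangle with one extra edge at $B$, say from $B$ to $X$.
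It follows that $|C(B)|=|C(Y)|=2$ and $|C(X)|=1$.

Since $|C(s)|\le1$, the block $B$ is a $1$-path, and at least two of the three single edges at $s$ are inner.
One of them, $g$, leads to $X$.
Take $P:=C(B)$ and $P':=C(Y)$, and delete $g$ as well as $e$ and $f$.
The chains now form a triangle with one outer edge at each, which gives (ii).
The node $s$ loses one or two edges and every other node of $S$ at most one, which gives (i).
A major subset with five edges contains $B$ and loses $e$.
\qed
\end{proof}

View the five outer edges as the nodes of a $K_5$.
The choices $\{e,f\}$ that Lemma~\ref{lem:pairs} allows for $S$ form a $4$-cycle, and so do those for $\bar S$.
Two $4$-cycles in $K_5$ share an edge, because the complement of one consists of two triangles with a common node.
Hence some choice $\{e,f\}$ serves both sides.

Let $H$ be the result of these deletions.
Condition (A1) is (i).
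Condition (A2) follows from (ii), since a cut of $R(H)$ that crosses $\delta(S)$ has at least two edges inside each side.
Condition (A3) follows from (iii), Lemma~\ref{lem:large}(a), and $d_H(S)=3$.
So $H$ is admissible and has three outer edges, as required.

\subsection{Bounding the Gap}

\begin{theorem}\label{thm:main}
If $c$ is metric and some optimal solution of the Subtour Elimination Problem has at most $n+6$ non-zero components, then $\tsp(c)\le\frac43\,\sep(c)$.
In particular, $\gap(x)\le\frac43$ for every vertex $x$ of $\psep$ with at most $n+6$ non-zero components.
\end{theorem}

\begin{proof}
An optimal solution is a convex combination of optimal vertices whose supports lie in its own.
We may therefore assume that it is a vertex $x$, and that $x$ is not a tour.
Sections~\ref{sec:small} and~\ref{sec:large} provide an admissible $H$ with $R(H)$ good.
Lemmas~\ref{lem:lift} and~\ref{lem:cost} give $\tsp(c)\le\frac23\,c(H)\le\frac43\,cx$.
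\qed
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}

The $4/3$ bound for $n+6$ edges follows from a count of tight constraints, parity arguments, and the $3$-edge-colorability of bridgeless cubic graphs on at most six nodes.
The lengths of the $1$-paths play no role, and the fractional entries of $x$ never have to be determined.

The computational method gives two further results that we do not reprove.
First, the computation in \cite{VVBM6} also bounds $\tsp(c)/cx$ when $x$ is not optimal for $c$, whereas Lemma~\ref{lem:cost} uses the optimality assumed in the definition of $\gap$.
Second, \cite{VVBM8} covers $k=7$ and $k=8$.
Lemma~\ref{lem:defect} holds for every $k$ and bounds the defect by $4$ in these two cases.
Extending the present proof to them would require handling four nodes of odd degree, and larger graphs in Lemma~\ref{lem:good}.

%%%%%%%%%%%%%%%%%%%%%%%%%
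%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Auxiliary proofs}

\begin{proof}[of Lemma~\ref{lem:tight}]
Disjoint sets satisfy $x(\delta(A))+x(\delta(B))=x(\delta(A\cup B))+2x(A,B)$, which gives (a) and (b).
Crossing tight sets satisfy
$$
4=x(\delta(A\cap B))+x(\delta(A\cup B))+2x(A\setminus B,B\setminus A).
$$
Hence $A\cap B$ and $A\cup B$ are tight, and the last term is zero.
The same holds with $\bar B$ in place of $B$.
The weight between adjacent corners is then $1$ by (a) and (b).
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:through}]
A tight cut with two $1$-edges contains nothing else.
Suppose that it has exactly one, on the $1$-path $B$.
If $S\subseteq B$, then $F=F_u$, and if $\bar S\subseteq B$, then $F=F_v$.
Otherwise $S$ and $B$ cross, and $S\setminus B$ and $S\cup B$ are tight by Lemma~\ref{lem:tight}(c).
No edge joins opposite corners, and $B$ spans no fractional edge.
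Hence $F_u$ is the set of edges between $B$ and $S\setminus B$, and $F_v$ is the set of edges between $B$ and $\bar S\setminus B$.
Likewise, $F$ is the set of edges between $S\setminus B$ and $\bar S\setminus B$.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:uncross}]
Let a tight set $A$ of $Q$ cross $S$, where $\delta(S)\in\cL$.
Every member of $\cL$ has a side $T$ contained in $S$ or in $\bar S$.
If $T$ crosses $A\cap S$, then $T\subseteq S$, and $T$ also crosses $A$.
Since $S$ does not cross $A\cap S$, the set $A\cap S$ crosses fewer members of $\cL$ than $A$ does.
By taking complements, so does $A\cup S$.

(a) Use induction on the number of members crossed.
A tight cut that crosses none belongs to $\cL$ by maximality.
Otherwise, take $S$ as above.
Lemma~\ref{lem:tight}(c) gives $\chi^{\delta(A)}=\chi^{\delta(A\cap S)}+\chi^{\delta(A\cup S)}-\chi^{\delta(S)}$ for the incidence vectors, and all these cuts are tight.

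(b) Suppose that the edge $yz$ is a counterexample.
Among the major sets $A$ with $y\in A$ and $z\notin A$, choose one that crosses the fewest members of $\cL$.
As $\delta(A)\notin\cL$, it crosses some $\delta(S)\in\cL$.
This cut is major, so it does not contain $yz$, and we may assume $y,z\in S$.
At least two of the three edges at $y$ lie in $Q[A]$, and at least two lie in $Q[S]$.
So $A\cap S$ contains $y$ and a neighbor of $y$, but not $z$.
It is therefore major, and it contradicts the choice of $A$.
\qed
\end{proof}

\end{document}
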